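\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,algpseudocode,algorithm}
\usepackage[onehalfspacing]{setspace}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Av}{\operatorname{Av}_\sigma}

\begin{document}
\title[Step-Range Width and Best-Iterate Error]{A Sharp Trade-off between Step-Range Width and Best-Iterate Error of the Incremental Gradient Algorithm at Smooth Interior Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The incremental algorithm of Hishinuma and Iiduka visits $K$ component functions in a fixed cyclic order and lets each of them take its own learning rate from an interval called the step-range.
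This paper determines how much that freedom can accelerate the algorithm when the components are convex with bounded, Lipschitz continuous Hessians, their average is strongly convex, and the minimizer is interior to the constraint set.
Suppose that the step-range of the $n$th cycle has relative width at most $n^{-\gamma}$, where $\gamma>0$.
We prove that the optimal worst-case distance from the best of the first $n$ iterates to the minimizer is of order
$1/(Kn)+1/n^{\max\{1,\,2-2\gamma\}}$,
with constants independent of $K$, $n$, and the dimension.
First, for each $K\ge2$ we construct one four-dimensional problem on which no learning rates in such ranges do better, even if they are chosen with complete knowledge of the problem.
Second, we attain the bound at predetermined cycles with a schedule that is fixed in advance.
Hence, a step-range gains only a constant factor over the classical order $1/n$ if $\gamma\ge1/2$, whereas it eventually gains a factor of order $K$, without any reordering of the components, if $\gamma<1/2$.
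Finally, we show that this gain cannot hold at all late iterates.
\end{abstract}
\maketitle

\section{Introduction}
In this paper, we ask how much faster an incremental algorithm can become when its learning rates are adjusted separately for the components of the objective function.
The incremental subgradient algorithm \cite{nb} minimizes a sum of $K$ convex functions by stepping along each of them in turn, with one learning rate for the whole cycle.
Hishinuma and Iiduka \cite{hi} replaced this learning rate with a \emph{step-range} $[\underline{\lambda}_n,\overline{\lambda}_n]$, from which each component may select its learning rate by any rule.
They proved convergence under conditions that make the \emph{relative width} $\delta_n:=1-\underline{\lambda}_n/\overline{\lambda}_n$ tend to zero.
Their convergence rates are for $\delta_n=0$, and they suggested that ranges of positive width may do better.
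We settle this question for strongly convex problems with Lipschitz continuous Hessians and an interior minimizer.

For smooth, strongly convex problems, Reference~\cite{gop} shows that the classical algorithm comes within $O(1/n)$ of the minimizer in $n$ cycles.
It also shows that this order in $n$ is optimal among predetermined learning rates that are constant in each cycle.
Reference~\cite{ss} proves a lower bound of order $1/n$ that does not decrease as $K$ grows, so that the $K$ steps of a cycle are worth no more than a bounded number of steps.
However, that bound assumes a constant learning rate, and \cite[Remark~4]{ss} conjectures that non-constant ones make no substantial difference.

The usual remedy is to change the order of the components.
Up to logarithmic factors, the distance $1/(Kn)$ is reached by random reshuffling after sufficiently many cycles \cite{hs}, and by orders that balance the gradients \cite{grab}.
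Reference~\cite{cly} shows that no sequence of permutations improves on it when the learning rate is constant.
References~\cite{npk,rlp,sw} pair a pass over the components with its reversal, which cancels the leading order-dependent error.
However, none of these devices is available to an algorithm whose order is fixed.
Nor can a narrow step-range imitate another order by skipping components, because all the learning rates in a cycle are nearly equal.

In contrast to these studies, we keep the order fixed and treat the width of the step-range as the resource.
Under the constraint $\delta_n\le n^{-\gamma}$ with $\gamma>0$, we show that the optimal worst-case error of the best iterate is, up to constant factors,
\begin{align}
E_\gamma(K,n):=\frac{1}{Kn}+\frac{1}{n^{\max\{1,\,2-2\gamma\}}}.\label{eq:rate}
\end{align}
The analysis has three parts.
First, Theorem~\ref{thm:lower} gives the lower bound for every sequence of learning rates, and hence for every line search.
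Its main point is the second term of \eqref{eq:rate}; the first term, which has the order found in \cite{cly}, is a by-product.
Second, Theorem~\ref{thm:upper} attains \eqref{eq:rate} at predetermined cycles, at least one for each doubling of $n$, with step-ranges that satisfy the conditions of \cite{hi}.
For $\gamma<1/2$ this breaks the barrier of \cite{ss} for the cyclic order, and the error is $O(1/(Kn))$ as soon as $n^{1-2\gamma}\ge K$.
Finally, Proposition~\ref{prop:all} shows that the restriction to selected cycles is unavoidable.

The exponent $2-2\gamma$ has a geometric explanation.
Let $h\approx1/n$ be the sum of the learning rates in a cycle.
Near the minimizer, a cycle traces a polygon of area about $h^2$, and these areas accumulate into an error of order $h$.
A step-range of relative width $\delta$ lets us superpose a slow loop of the opposite orientation, which encloses an area of about $(m\delta h)^2$ in $m$ cycles.
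To cancel $mh^2$, we need $m\approx\delta^{-2}$.
The loop then has radius $h/\delta$, and the third derivatives of the objective function turn this excursion into an error of order $(h/\delta)^2$.

Several of our tools are borrowed.
The second-order expansion of a cycle is standard \cite{gop,sw}.
Steering by enclosed areas and obstructions caused by quadratic drifts are classical in control theory \cite{brockett,sussmann}.
We remove unwanted couplings with Hadamard sign patterns, as is done in quantum control \cite{leung}, and cancel moments with the Prouhet--Thue--Morse sequence \cite{as}.

The remaining sections proceed as follows.
Section~\ref{sec:prelim} specifies the problem class and the algorithm.
Section~\ref{sec:method} constructs the hard problem and the schedule and proves their basic properties.
Section~\ref{sec:analys} derives the two bounds and the main theorem.
Section~\ref{sec:conclu} summarizes the results and their limits.

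\section{Mathematical Preliminaries}\label{sec:prelim}
We write $\ip{\cdot,\cdot}$ for the Euclidean inner product, $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_\infty$ for the maximum norm.
The metric projection onto a closed convex set $C$ is $P_C$, and $\nat:=\{1,2,\ldots\}$.
For $p,q\in\real^K$, the matrix $(p_iq_j)_{i,j}$ is denoted by $p\otimes q$.
The symbol $\circ$ stands for the entrywise product, and $\one:=(1,\ldots,1)$.
For $z,a\in\real^2$, we put $z\wedge a:=\det(z,a)$.

\subsection{Main Problem}
Given $K\ge2$ convex functions $f_i:\real^N\to\real$ and a closed convex set $C\subset\real^N$, we minimize $f:=\sum_{i=1}^Kf_i$ over $C$, starting from $x_1\in C$.
The constants $0<\mu\le L$ and $r\in(0,1]$ define the following class, in which $N$ is arbitrary and $C=\real^N$ is permitted.

\begin{assum}[Smooth Problems with an Interior Minimizer]\label{assum:class}
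Each $f_i$ is convex and twice differentiable, $\norm{\nabla^2f_i}\le L$ on $\real^N$, and $\nabla^2f_i$ is $L$-Lipschitz continuous.
The function $f/K$ is $\mu$-strongly convex.
Its minimizer $x^\star$ satisfies $\norm{x_1-x^\star}\le L$ and $\norm{\nabla f_i(x^\star)}\le L$ for all $i$, and $C$ contains the closed ball with center $x^\star$ and radius $r$.
\end{assum}

For differentiable components, the $n$th \emph{cycle} of \cite[Algorithm~1]{hi} consists of the $K$ \emph{steps}
\begin{align}
y_{n,i}:=P_C\bigl(y_{n,i-1}-\lambda_{n,i}\nabla f_i(y_{n,i-1})\bigr)\quad(i=1,2,\ldots,K),\label{eq:alg}
\end{align}
where $y_{n,0}:=x_n$, $x_{n+1}:=y_{n,K}$, and $\lambda_{n,i}\in[\underline{\lambda}_n,\overline{\lambda}_n]\subset(0,\infty)$.
The convergence theorem of \cite{hi} requires
\begin{align}
\sum_{n}\overline{\lambda}_n=\infty,\quad
\sum_{n}\overline{\lambda}_n^2<\infty,\quad
\delta_n\to0,\quad
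\sum_{n}(\overline{\lambda}_n-\underline{\lambda}_n)<\infty.\label{eq:range}
\end{align}
Our schedule will satisfy \eqref{eq:range}, whereas Theorem~\ref{thm:lower} does not need it.
The only result that we quote is the following.

\begin{lem}[Equal Learning Rates {\cite[Lemma~2.1]{nb}, \cite[Lemma~1]{hi}}]\label{lem:nb}
If the $f_i$ are convex, $\norm{\nabla f_i}\le L'$ on $C$, and $\lambda_{n,i}=\lambda$ for all $i$, then
\begin{align*}
\norm{x_{n+1}-y}^2\le\norm{x_n-y}^2-2\lambda(f(x_n)-f(y))+(\lambda KL')^2\quad(y\in C).
\end{align*}
\end{lem}

\section{Proposed Constructions and their Fundamental Properties}\label{sec:method}
\subsection{Hard Problem}
We write a point of $\real^4$ as $x=(z,u,v)$, where $z=(z',z'')\in\real^2$.
In the following problem, $u$ records the area swept by $z$, and $v$ records the squared size of the excursions.

\begin{prob}[Hard Problem]\label{prob:hard}
Let $a_i:=(\cos(2\pi i/K),\sin(2\pi i/K))$, $\rho:=10^{-6}$, and
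\begin{align*}
\varphi(x)&:=(\sin^2z'+\sin^2z''+\sin^2u+\sin^2v)\sin v,\\
f_i(x)&:=1+\frac12\norm{x}^2-\ip{z,a_i}-\frac1{20}\bigl(u\,(z\wedge a_i)-v\ip{z,a_i}+\varphi(x)\bigr).
\end{align*}
Minimize $\sum_{i=1}^Kf_i$ over the box $C:=[-10^{-2},10^{-2}]^3\times[-\rho,\rho]$.
\end{prob}

The Hessian of $u\,(z\wedge a_i)-v\ip{z,a_i}$ has norm $1$, and the absolute row sums of $\nabla^2\varphi$ are at most $9$.
Hence, the eigenvalues of $\nabla^2f_i$ lie in $[1/2,3/2]$ everywhere.
Since $\varphi$ is a sum of four products of three sines, its third derivative has norm at most $4\cdot27$.
Moreover, $\nabla f_i(0)=(-a_i,0,0)$ and $\sum_ia_i=0$, so that $x^\star=0$.
Thus, Assumption~\ref{assum:class} holds with $\mu=1/2$, $L=6$, and $r=\rho$ for every $x_1\in C$.
The standing assumptions of \cite{hi} also hold, because $C$ is compact and $f_i(x)\ge1-\norm{x}+\norm{x}^2/4\ge0$.

We define
\begin{align*}
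V(x):=v+\frac{\norm{z}^2}{40},\qquad\Psi_R(x):=u+RV(x)\quad(R\ge10).
\end{align*}
On $C$, we have $\norm{z}\le0.015$, $\norm{x}\le0.018$, and $|V(x)|\le2\norm{x}$.
A step from $x\in C$ to $x^+=(z^+,u^+,v^+):=P_C(x-\lambda\nabla f_i(x))$ is called \emph{regular} if $V(x^+)<\rho$.
This notion lets us treat learning rates of any size.

\begin{lem}[Properties of a Regular Step]\label{lem:step}
A regular step satisfies $\lambda\le0.04$, $z^+=z+\lambda(a_i+d)$ for some $d$ with $\norm{d}\le0.02$, and
\begin{align}
u^+&\ge(1-\lambda)u+\frac{\lambda}{20}\bigl(z\wedge a_i-\norm{x}^2\bigr),\label{eq:ustep}\\
V(x^+)&\ge(1-\lambda)V(x)+\frac1{60}\bigl(\lambda\norm{x}^2+\lambda^2\bigr).\label{eq:vstep}
\end{align}
\end{lem}
\begin{proof}
The coordinates of $\tilde x:=x-\lambda\nabla f_i(x)$ are
\begin{align*}
\tilde z&=z+\lambda(a_i+d),\\
\tilde u&=(1-\lambda)u+\tfrac{\lambda}{20}(z\wedge a_i+\partial_u\varphi),\\
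\tilde v&=(1-\lambda)v+\tfrac{\lambda}{20}(-\ip{z,a_i}+\partial_v\varphi),
\end{align*}
where $\norm{d+z}\le(\sqrt{u^2+v^2}+2|v|\norm{z})/20\le\norm{x}/10$.
In particular, $\norm{d}\le0.02$.
On $C$, we have $|\partial_u\varphi|\le2|uv|\le\norm{x}^2$ and $\partial_v\varphi\ge0.99\norm{x}^2$.
The terms containing $\ip{z,a_i}$ cancel in $V(\tilde x)$, and we obtain
\begin{align*}
V(\tilde x)-(1-\lambda)V(x)
&=\frac{\lambda}{20}\Bigl(\partial_v\varphi-\frac{\norm{z}^2}{2}+\ip{z,d+z}\Bigr)+\frac{\lambda^2}{40}\norm{a_i+d}^2\\
&\ge\frac{0.39}{20}\lambda\norm{x}^2+\frac{0.96}{40}\lambda^2.
\end{align*}

The projection acts on each coordinate separately.
If it changed $\tilde z$, we would have $V(x^+)\ge-\rho+10^{-4}/40\ge\rho$.
If $\tilde v\ge\rho$, we would also have $V(x^+)\ge\rho$.
Hence, $z^+=\tilde z$ and $v^+\ge\tilde v$, which gives \eqref{eq:vstep}.
From $0.98\lambda\le\norm{z^+-z}\le0.03$, we get $\lambda\le0.04$.
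Therefore, $\tilde u$ is a convex combination of two numbers in $[-10^{-2},10^{-2}]$.
Thus, $u^+=\tilde u$, and \eqref{eq:ustep} follows.
\end{proof}

\begin{lem}[Fundamental Properties of Problem~\ref{prob:hard}]\label{lem:cycle}
There is an absolute constant $c_0>0$ with the following property.
Let $K\ge3$, let $z_0$ be the $z$-part of $x_n$, and put $s:=\sum_i\lambda_{n,i}$, $\Pi:=\prod_i(1-\lambda_{n,i})$, and $\theta:=s+\norm{z_0}$.
\begin{enumerate}
\item[(i)] If some step of the $n$th cycle is not regular, then $V(x_{n+1})\ge4\rho/5$.
\item[(ii)] Otherwise, $s\le1/5$, $1-s\le\Pi\le1$, $V(x_{n+1})\ge\Pi V(x_n)$, and, for all $R\ge10$,
\begin{align}
\Psi_R(x_{n+1})\ge\Pi\,\Psi_R(x_n)+\frac{s^2}{300}-\frac{\delta_ns\theta}{10}+c_0Rs\theta^2.\label{eq:psi}
\end{align}
\end{enumerate}
\end{lem}
\begin{proof}
We abbreviate $\lambda_{n,i}$ to $\lambda_i$ and write $z_i$ for the $z$-part of $y_{n,i}$.
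Divide the indices into the four groups $\{i:(k-1)/4<i/K\le k/4\}$, $k=1,2,3,4$.
For each group there is a unit vector $e$ with $\ip{e,a_i}\ge1/\sqrt2$ on that group.
By Lemma~\ref{lem:step}, a regular step in the group increases $\ip{e,z}$ by at least $2\lambda_i/3$.
Since $|\ip{e,z}|\le0.015$, the learning rates of any run of consecutive regular steps in one cycle sum to at most $4\cdot0.045<1/5$.
Applying \eqref{eq:vstep} to the steps after the last irregular one proves (i).

Now suppose that all steps are regular, so that $s\le1/5$.
Put $G:=\sum_i(\lambda_i\norm{y_{n,i-1}}^2+\lambda_i^2)$.
Every partial product of the factors $1-\lambda_i$ lies in $[1-s,1]$.
Hence, \eqref{eq:vstep} gives
\begin{align}
V(x_{n+1})\ge\Pi V(x_n)+G/75.\label{eq:vcycle}
\end{align}

Let us bound $G$ from below.
Let $z(\tau)$, $0\le\tau\le s$, be the polygonal path through $z_0,\ldots,z_K$ that spends time $\lambda_i$ on its $i$th edge.
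Its speed is at most $1.02$, and so $\int_0^s\norm{z(\tau)}^2d\tau\le2G$.
One of the four groups occupies a time interval of length at least $s/4$, on which $\ip{e,z(\tau)}$ has slope at least $2/3$.
Thus, the integral is at least $(2/3)^2(s/4)^3/12$.
If $\norm{z_0}\ge3s$, it is also at least $s\norm{z_0}^2/4$.
Therefore, an absolute constant $c_0>0$ satisfies
\begin{align}
G\ge120\,c_0s\theta^2.\label{eq:G}
\end{align}

Next, we estimate the swept area.
From $\lambda_i\ge(1-\delta_n)s/K$, we have $\sum_i|\lambda_i-s/K|\le2\delta_ns$.
This implies
\begin{align*}
\Bigl\lVert\sum_i\lambda_ia_i\Bigr\rVert\le2\delta_ns,\qquad
\sum_{j<i}\Bigl|\lambda_i\lambda_j-\frac{s^2}{K^2}\Bigr|\le2\delta_ns^2.
\end{align*}
In addition, $K^{-2}\sum_{j<i}a_j\wedge a_i=\cot(\pi/K)/(2K)\ge0.096$ for $K\ge3$.
With the vectors $d_j$ from Lemma~\ref{lem:step}, we find that
\begin{align*}
\sum_i\lambda_i\,z_{i-1}\wedge a_i
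=z_0\wedge\sum_i\lambda_ia_i+\sum_{j<i}\lambda_i\lambda_j(a_j+d_j)\wedge a_i
\ge0.086s^2-2\delta_ns\theta.
\end{align*}
Multiplying the $i$th term on the left by $\prod_{j>i}(1-\lambda_j)$ changes the sum by at most $0.015s^2$.
Hence, by \eqref{eq:ustep}, the $u$-coordinates of $x_n$ and $x_{n+1}$ satisfy
\begin{align*}
u_{n+1}\ge\Pi u_n+\tfrac1{20}\bigl(0.07s^2-2\delta_ns\theta-G\bigr).
\end{align*}
Add $R$ times \eqref{eq:vcycle}.
Since $R/75-1/20\ge R/120$, inequality \eqref{eq:G} yields \eqref{eq:psi}.
\end{proof}

\subsection{Learning Rate Schedule}\label{ssec:schedule}
The schedule is divided into \emph{stages}.
A stage that begins with cycle $n$ lasts for $T\in[n/2,n]$ cycles and uses
\begin{align}
\lambda_{n+t,i}:=\frac hK(1+w_{t,i})\quad(0\le t<T),\qquad h:=\frac{6}{\mu n},\label{eq:lambda}
\end{align}
with vectors $w_t\in\real^K$.
If $\gamma\ge1/2$, we simply take $T:=n$ and $w_t:=0$.
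In the rest of this subsection, let $0<\gamma<1/2$ and
\begin{gather*}
\beta:=\frac{n^{-\gamma}}4,\qquad m:=\Bigl\lceil\frac{96}{\beta^2}\Bigr\rceil,\qquad P:=\Bigl\lceil\frac4{1-2\gamma}\Bigr\rceil,\\
J:=\Bigl\lfloor\log_2\min\Bigl\{K,\frac{n}{2^{P+8}m}\Bigr\}\Bigr\rfloor.
\end{gather*}
We assume that $n$ is large enough, depending only on $\gamma$, that $J\ge1$.

The order of the components enters the error through the matrix $S:=(\operatorname{sgn}(i-j))_{i,j}$, which we decompose dyadically.
For $0\le\ell\le J$ and $0\le b<2^\ell$, let $\chi_{\ell,b}\in\real^K$ be the indicator vector of the \emph{block} $\{i:b\le2^\ell(i-1)/K<b+1\}$ of \emph{level} $\ell$.
Such a block has at most $2^{1-\ell}K$ elements.
Then $S=\sum_{\ell=0}^JS_\ell$, where
\begin{align*}
S_\ell:=\sum_b\bigl(\chi_{\ell+1,2b+1}\otimes\chi_{\ell+1,2b}-\chi_{\ell+1,2b}\otimes\chi_{\ell+1,2b+1}\bigr)\quad(\ell<J),
\end{align*}
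and $S_J$ is the restriction of $S$ to the pairs that lie in a common block of level $J$.

For $\ell<J$ and a row $\sigma=(\sigma_b)$ of the Sylvester--Hadamard matrix of order $2^\ell$, we set
\begin{align*}
p=p(\ell,\sigma):=\sum_b\sigma_b\chi_{\ell+1,2b},\qquad q=q(\ell,\sigma):=\sum_b\sigma_b\chi_{\ell+1,2b+1}.
\end{align*}
The average over the $2^\ell$ rows is denoted by $\Av$.
We use only that $\sigma_b=\pm1$ and that $\Av\sigma_b\sigma_{b'}=0$ for $b\ne b'$.

Level $\ell$ will cancel $S_\ell$ by square loops in the directions $q$ and $p$.
The fraction $\omega_\ell$ of the cycles given to this level, the duration $m_\ell$ of a side, and the amplitude $\beta_\ell>0$ are defined for $0\le\ell<J$ by
\begin{gather}
\nu_\ell:=\Bigl\lfloor\frac{\min\{\ell,J-\ell\}}8\Bigr\rfloor,\quad
\Omega:=\sum_{\ell<J}2^{-\nu_\ell},\quad
\omega_\ell:=\frac{2^{-\nu_\ell}}{\Omega},\quad
m_\ell:=2^{\nu_\ell}m,\nonumber\\
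\beta_\ell^2:=\frac{\Omega}{m}\Bigl(2+\sum_{k<\ell}\omega_k\beta_k^2\Bigr).\label{eq:beta}
\end{gather}
Note that $1\le\Omega\le32$.
The shares are unequal in order to avoid logarithmic losses.
With $\nu:=\max_\ell\nu_\ell$, we put
\begin{align*}
F:=2^{P+2}4^\nu\Omega m,\qquad T_*:=2^{J+P+3}\Omega m,\qquad T:=T_*\lfloor n/T_*\rfloor.
\end{align*}
These are integers, $2F$ divides $T_*$, and $T_*\le n$, so that $n/2\le T\le n$.
Finally, let $\epsilon_j:=1$ if the binary expansion of $j$ has an even number of ones, and $\epsilon_j:=-1$ otherwise.
Algorithm~\ref{alg:stage} lists the vectors $w_0,\ldots,w_{T-1}$.
In it, each level runs through its own rows in the periodic order $1,2,\ldots,2^\ell,2^\ell,\ldots,2,1$, continuing from one frame to the next.

\begin{algorithm}
\caption{Learning Rate Modulation for One Stage}\label{alg:stage}
\begin{algorithmic}[1]
\For{$k=1,2,\ldots,T/F$}\Comment{A \emph{frame} of $F$ cycles}
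 \For{$\ell=0,1,\ldots,J-1$, in reverse order if $k$ is even,}
  \For{$4^{\nu-\nu_\ell}$ repetitions}\Comment{A \emph{round} of type $(\ell,\sigma)$}
   \State{$\sigma\gets$ the next row of level $\ell$; $p\gets p(\ell,\sigma)$; $q\gets q(\ell,\sigma)$.}
   \For{$j=0,1,\ldots,2^P-1$}\Comment{A \emph{loop} of $4m_\ell$ cycles}
    \For{$w=q,\,p,\,-q,\,-p$}
     \State{Output $m_\ell$ copies of $\epsilon_j\beta_\ell w$.}
    \EndFor
   \EndFor
  \EndFor
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The second-order effect of the modulation will be expressed by
\begin{align*}
W_t:=\sum_{t'<t}w_{t'},\qquad
M_t:=w_t\otimes\bigl(W_t+\tfrac12w_t\bigr)+\tfrac12S\circ(w_t\otimes w_t).
\end{align*}

\begin{lem}[Fundamental Properties of Algorithm~\ref{alg:stage}]\label{lem:schedule}
The following hold.
\begin{enumerate}
\item[(i)] $\norm{w_t}_\infty\le\beta$, and $W_t=0$ at the beginning and the end of every loop.
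\item[(ii)] For each $\ell<J$, the stage splits into \emph{windows} of equal length $T_\ell\le2^{-3(J-\ell)/4}n$.
In each window and for each row $\sigma$, the rounds of type $(\ell,\sigma)$ occupy exactly $2^{-\ell}\omega_\ell T_\ell$ cycles, placed symmetrically about the midpoint of the window.
\item[(iii)] The mean of $M_t$ over a round of type $(\ell,\sigma)$ is
\begin{align*}
M(\ell,\sigma):=\frac{\beta_\ell^2}4\bigl(m_\ell(p\otimes q-q\otimes p)+S\circ(p\otimes p+q\otimes q)\bigr).
\end{align*}
\item[(iv)] $\frac12S+\sum_{\ell<J}\omega_\ell\Av M(\ell,\sigma)=\vartheta S_J$ for some $\vartheta\in[1/2,1]$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Induction in \eqref{eq:beta} gives $\beta_\ell^2\le3\Omega/m\le\beta^2\le1$.
The vectors of a loop sum to zero.

(ii) A frame contains $4^{\nu-\nu_\ell}$ rounds of level $\ell$, which fill the fraction $\omega_\ell$ of it.
Let a window consist of $2\max\{1,2^\ell4^{\nu_\ell-\nu}\}$ consecutive frames.
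Its length is
\begin{align*}
T_\ell=2^{-J}T_*\max\{4^\nu,2^\ell4^{\nu_\ell}\}\le2^{-3(J-\ell)/4}T_*,
\end{align*}
because $\nu\le J/8$ and $\nu_\ell\le(J-\ell)/8$.
The ratio $T_*/T_\ell$ is a power of two, and so the windows tile the stage.
A window contains an even number of frames of alternating orientations.
Hence, its reflection preserves the set of rounds of level $\ell$ and reverses their order.
The number of these rounds is a multiple of $2^{\ell+1}$.
Thus, their rows form a palindrome in which all rows occur equally often.

(iii) The sign $\epsilon_j$ does not affect $M_t$.
On the four sides of a loop, $w_t\otimes(W_t+w_t/2)$ sums to $(\beta_\ell m_\ell)^2$ times
\begin{align*}
\tfrac12q\otimes q,\qquad p\otimes(q+\tfrac12p),\qquad-q\otimes(p+\tfrac12q),\qquad-\tfrac12p\otimes p,
\end{align*}
respectively.
These matrices add up to $p\otimes q-q\otimes p$.
Furthermore, $w_t\otimes w_t$ sums to $2m_\ell\beta_\ell^2(p\otimes p+q\otimes q)$ over the loop.
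Dividing by $4m_\ell$ gives the claim.

(iv) The orthogonality of the signs implies
$\Av M(\ell,\sigma)=\frac14\beta_\ell^2(-m_\ell S_\ell+\sum_{k=\ell+1}^JS_k)$.
Since $\omega_\ell m_\ell=m/\Omega$, the coefficient of $S_\ell$ in (iv) vanishes for $\ell<J$ by \eqref{eq:beta}.
The coefficient of $S_J$ is $\frac12+\frac14\sum_\ell\omega_\ell\beta_\ell^2$.
\end{proof}

\section{Convergence Analysis}\label{sec:analys}
\subsection{Lower Bounds}
We begin with a bound that places no restriction on the size of the learning rates or on how they are selected.

\begin{thm}[Lower Bound for Arbitrary Learning Rates]\label{thm:lower}
Let $K\ge2$, and apply iteration \eqref{eq:alg} to Problem~\ref{prob:hard} from a point $x_1\in C$ whose last coordinate $v_1$ is positive.
There is $c>0$, depending only on $v_1$, such that, for all step-ranges, all learning rates in them, and all $n\in\nat$,
\begin{align*}
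\norm{x_n-x^\star}\ge\frac{c}{n\min\{K,\Gamma_n\}},\qquad
\Gamma_n:=\max\bigl(\{1\}\cup\{k\delta_k^2:1\le k<n\}\bigr).
\end{align*}
\end{thm}
\begin{proof}
Put $\kappa:=v_1/2\le\rho/2$.
First, we show by induction that $V\ge\kappa/k$ after $k-1$ steps.
This is clear for $k=1$ and after an irregular step.
For a regular step, \eqref{eq:vstep} gives
\begin{align*}
V(x^+)\ge(1-\lambda)\frac\kappa k+\frac{\lambda^2}{60}\ge\frac\kappa k-\frac{15\kappa^2}{k^2}\ge\frac\kappa{k+1}.
\end{align*}
Hence, $2\norm{x_n}\ge V(x_n)\ge\kappa/(Kn)$.
This already proves the theorem for $K=2$.

Next, let $K\ge3$, fix $n$, and put $R:=(1+1/c_0)\Gamma_n/\kappa$.
We claim that $\Psi_R(x_k)\ge\kappa/k$ for all $k\le n$.
Any $x\in C$ with $V(x)\ge\kappa$ satisfies $\Psi_R(x)\ge-10^{-2}+1\ge\kappa$.
This covers $x_1$ and, by Lemma~\ref{lem:cycle}(i), the end of every cycle with an irregular step.
Suppose that the claim holds for some $k<n$ and that all steps of the $k$th cycle are regular.
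Minimizing over $\theta$ shows that
\begin{align*}
-\frac{\delta_ks\theta}{10}+c_0Rs\theta^2\ge-\frac{s\delta_k^2}{400c_0R}\ge-\frac{s\kappa}{k}.
\end{align*}
Therefore, \eqref{eq:psi} yields
\begin{align*}
\Psi_R(x_{k+1})\ge\frac\kappa k-\frac{2s\kappa}k+\frac{s^2}{300}\ge\frac\kappa k-\frac{300\kappa^2}{k^2}\ge\frac\kappa{k+1},
\end{align*}
and the claim is proved.
Since $\Psi_R(x)\le3R\norm{x}$ on $C$, we conclude that $\norm{x_n}\ge\kappa^2/(3(1+1/c_0)n\Gamma_n)$.
Together with the first bound, this is the assertion.
\end{proof}

The next proposition shows that, under \eqref{eq:range}, a gain that grows with $K$ cannot hold at all late iterates.

\begin{prop}[Necessity of Selecting the Cycles]\label{prop:all}
In the setting of Theorem~\ref{thm:lower}, if $K\ge3$ and $\delta_n\to0$, then $\limsup_{n\to\infty}n\norm{x_n-x^\star}\ge10^{-5}$.
\end{prop}
\begin{proof}
Put $\varepsilon:=10^{-5}$ and $s_k:=\sum_i\lambda_{k,i}$, and assume that $\norm{x_k}\le\varepsilon/k$ for all large $k$.
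By the preceding proof, $0<V(x_k)\le2\varepsilon/k$ for these $k$.
Hence, case (ii) of Lemma~\ref{lem:cycle} applies to all late cycles.
It gives $V(x_{k+1})\ge e^{-2s_k}V(x_k)$, and so $\sum_{k\le n}s_k\ge\frac12\log n-O(1)$.

Let $\psi_k:=\Psi_{10}(x_k)$, so that $|\psi_k|\le21\varepsilon/k$.
For large $k$, inequality \eqref{eq:psi}, $\delta_k\to0$, and $ks_k^2\ge s_k-1/(4k)$ imply
\begin{align*}
k(\psi_{k+1}-\psi_k)\ge\frac{ks_k^2}{400}-22\varepsilon s_k\ge\Bigl(\frac1{400}-22\varepsilon\Bigr)s_k-\frac1{1600k}.
\end{align*}
By summation by parts, the sum of the left sides up to $n$ is at most $21\varepsilon\log n+O(1)$.
The sum of the right sides is at least $(1/1600-11\varepsilon)\log n-O(1)$.
Thus, $32\varepsilon\ge1/1600$, which is false.
\end{proof}

\subsection{Upper Bound}
Let Assumption~\ref{assum:class} hold, and translate the problem so that $x^\star=0$.
In this subsection, the constants in $O(\cdot)$ and $\lesssim$ depend only on $\gamma$, $\mu$, $L$, and $r$.
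Put $g_i:=\nabla f_i(0)$ and $H_i:=\nabla^2f_i(0)$.
For $w\in\real^K$ and $Q\in\real^{K\times K}$, we define
\begin{align*}
g(w):=\frac1K\sum_iw_ig_i,\quad H(w):=\frac1K\sum_iw_iH_i,\quad[Q]:=\frac1{K^2}\sum_{i,j}Q_{ij}H_ig_j.
\end{align*}
Then $g(\one)=0$ and $[p\otimes q]=H(p)g(q)$.
If $Q$ has bounded entries and is supported on the pairs that lie in a common block of level $\ell$, then $\norm{[Q]}\lesssim2^{-\ell}$.
For $h\le1/L$, the matrix $A:=I-hH(\one)$ satisfies $\norm{A}\le1-\mu h$ and $\norm{I-A}\le Lh$.

\begin{lem}[Expansion of One Cycle]\label{lem:expand}
There is a linear map $\Lambda:\real^K\to\real^N$ with $\norm{\Lambda(w)}\lesssim\norm{w}_\infty$ for which the following holds.
If $\norm{x}\le r/2$, $\norm{w}_\infty<1$, and $h\le r/(8L)$, then the cycle with the learning rates $h(1+w_i)/K$ maps $x$ to
\begin{align*}
&Ax-hg(w)-hH(w)x+h^2\Lambda(w)\\
&\qquad+\frac{h^2}2\bigl[S+w\otimes w+S\circ(w\otimes w)\bigr]+O\Bigl(h\norm{x}^2+h^3+\frac{h^2}K\Bigr).
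\end{align*}
\end{lem}
\begin{proof}
The gradients have norm at most $2L$ on the ball of radius $r$.
Hence, the points $y_i$ of the cycle remain within $4Lh\le r/2$ of $x$, and the projection is inactive.
Taylor's theorem gives, successively,
\begin{align*}
y_{i-1}&=x-\frac hK\sum_{j<i}(1+w_j)g_j+O(h\norm{x}+h^2),\\
\nabla f_i(y_{i-1})&=g_i+H_ix-\frac hK\sum_{j<i}(1+w_j)H_ig_j+O(\norm{x}^2+h^2).
\end{align*}
Let $D:=\frac12(\one\otimes\one+S-I)$, the matrix with ones exactly below the diagonal.
Summing the steps, we have
\begin{align*}
y_K=Ax-hg(w)-hH(w)x+h^2\bigl[D\circ((\one+w)\otimes(\one+w))\bigr]+O(h\norm{x}^2+h^3).
\end{align*}
Set $\Lambda(w):=[D\circ(w\otimes\one+\one\otimes w)]$.
The assertion follows because $[\one\otimes\one]=0$ and $[Q]=O(1/K)$ for a diagonal matrix $Q$ with bounded entries.
\end{proof}

\begin{lem}[Evaluation of One Stage]\label{lem:stage}
Let $\gamma>0$.
There are positive constants $r_0$, $n_*$, and $c_1$, depending only on $\gamma$, $\mu$, $L$, and $r$, such that a stage beginning with a cycle $n\ge n_*$ at a point with $\norm{x_n}\le r_0$ satisfies
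\begin{align*}
\norm{x_{n+T}}\le\tfrac18\norm{x_n}+c_1E_\gamma(K,n).
\end{align*}
\end{lem}
\begin{proof}
Write $X_t:=x_{n+t}$ and $\eta:=h+\norm{X_0}$.
We have $3/\mu\le hT\le6/\mu$, and hence $\norm{A^T}\le e^{-3}<1/16$.
Suppose first that $\gamma<1/2$.
The definitions in Subsection~\ref{ssec:schedule} give
\begin{align}
\begin{gathered}
\beta^2m\lesssim1,\qquad\beta J\lesssim1,\qquad hm\lesssim2^{-J}\lesssim K^{-1}+hm,\\
hm_\ell\le2^{J/2}hm\lesssim\sqrt{hm}\lesssim n^{-(1-2\gamma)/2}.
\end{gathered}\label{eq:sizes}
\end{align}
We will prove that, for small $r_0$ and large $n_*$,
\begin{align}
\norm{X_T-A^TX_0}\lesssim\eta^2+hm\eta+h2^{-J}.\label{eq:goal}
\end{align}
The right side is $O\bigl((r_0+hm)\norm{X_0}+E_\gamma(K,n)\bigr)$.
Thus, \eqref{eq:goal} implies the lemma after $r_0$ is decreased and $n_*$ is increased.

If cycle $t$ of the stage belongs to a round of type $(\ell,\sigma)$, we put
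\begin{align*}
m(t):=m_\ell,\qquad\alpha_t:=h\beta m_\ell\bigl(\norm{g(p)}+\norm{g(q)}\bigr).
\end{align*}
Then $h\norm{g(W_t)}\le\alpha_t\lesssim h\beta m(t)\lesssim\beta$ and $\norm{W_{t+1}}_\infty\le\beta m(t)$.
Let $w\in\{p,q\}$, let $\chi$ indicate a block of level $k\le\ell$, and let $y\in\real^N$ be a unit vector.
Each of $g(\chi\circ w)$ and $H(\chi\circ w)y$ is a sum of $2^{\ell-k}$ fixed vectors of norm $O(2^{-\ell})$, multiplied by different entries of $\sigma$.
By orthogonality,
\begin{align}
\Av\norm{g(\chi\circ w)}^2+\Av\norm{H(\chi\circ w)y}^2\lesssim2^{-k-\ell}.\label{eq:orth}
\end{align}
We use \eqref{eq:orth} with $k=0$, Lemma~\ref{lem:schedule}(ii), $\omega_\ell m_\ell\le m$, and $\nu_\ell\le\ell/8$ to get
\begin{align}
\begin{gathered}
\sum_{t<T}h^2\beta m(t)\alpha_t\lesssim\sum_{\ell<J}\omega_\ell(h\beta m_\ell)^22^{-\ell/2}\lesssim h^2m,\\
\sum_{t<T}hm(t)\lesssim Jm.
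\end{gathered}\label{eq:sums}
\end{align}
Since $m(t)\ge m$ and $\alpha_t\lesssim h\beta m(t)$, it also follows that
\begin{align}
\sum_{t<T}h\beta\alpha_t\lesssim h,\qquad\sum_{t<T}h\alpha_t^2\lesssim h^2m.\label{eq:sums2}
\end{align}

\emph{Step 1: the linear response.}
Define $\xi_0:=0$ and $\xi_{t+1}:=A\xi_t-hg(w_t)$.
A single loop of level $\ell$ with the sign $+1$ contributes to $\xi$, at its end, a vector $\xi'$ of norm $O(hm_\ell)$.
With $B:=A^{4m_\ell}$, a whole round therefore contributes
\begin{align*}
\sum_{j<2^P}\epsilon_jB^{2^P-1-j}\xi'=\prod_{k<P}\bigl(B^{2^k}-I\bigr)\xi'=O\bigl((hm_\ell)^{P+1}\bigr)=O(hm_\ell\cdot h^2),
\end{align*}
by \eqref{eq:sizes} and the choice of $P$.
The numbers $hm_\ell$ sum to $O(1)$ over all rounds, and $\norm{A}\le1$.
Hence, $\norm{\xi_t}\lesssim h^2$ at the end of every round, and in particular for $t=T$.
The vectors $\zeta_t:=\xi_t+hg(W_t)$ satisfy $\zeta_{t+1}=A\zeta_t+(I-A)hg(W_t)$, and they equal $\xi_t$ at the beginning of a round.
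Thus,
\begin{align}
\norm{\zeta_t}\lesssim h^2+hm(t)\alpha_t,\qquad\norm{\xi_t}\lesssim h^2+\alpha_t\quad(t<T).\label{eq:xi}
\end{align}

\emph{Step 2: a rough bound.}
Put $\Delta_t:=X_t-\xi_t$.
For large $n_*$, we have $\norm{\xi_t}\le r/4$.
As long as $\norm{\Delta_t}\le r/4$, Lemma~\ref{lem:expand} and \eqref{eq:xi} give
$\norm{\Delta_{t+1}-\Delta_t}\lesssim h\norm{\Delta_t}+h\beta\alpha_t+h^2$.
The discrete Gronwall inequality and \eqref{eq:sums2} then give $\norm{\Delta_{t+1}}\lesssim\eta$.
For small $r_0$ and large $n_*$, this bound is below $r/4$.
By induction, Lemma~\ref{lem:expand} applies throughout the stage, and
\begin{align}
\norm{\Delta_t}\lesssim\eta,\qquad\norm{\Delta_{t+1}-\Delta_t}\lesssim h\eta+h\beta\alpha_t.\label{eq:rough}
\end{align}

\emph{Step 3: isolation of the second-order term.}
Let $A_t:=A^{T-1-t}$.
These matrices have norm at most $1$, first differences $O(h)$, and second differences $O(h^2)$.
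Substituting $X_t=-hg(W_t)+\zeta_t+\Delta_t$ into the term $hH(w_t)X_t$ of Lemma~\ref{lem:expand}, we obtain
\begin{align*}
\Delta_T-A^TX_0={}&h^2\sum_{t<T}A_t\bigl[\tfrac12S+M_t\bigr]+\sum_{t<T}\Theta_t(w_t)\\
&+\sum_{t<T}O\Bigl(h\beta\norm{\zeta_t}+h\norm{X_t}^2+h^3+\frac{h^2}K\Bigr),
\end{align*}
where $\Theta_t(w):=A_t(h^2\Lambda(w)-hH(w)\Delta_t)$ is linear in $w$.
By \eqref{eq:sums}--\eqref{eq:rough}, the last sum is $O(h^2m+\eta^2+h/K)$.
Since $w_t=W_{t+1}-W_t$ and $W_0=W_T=0$, the middle sum equals $\sum_{t<T-1}(\Theta_t-\Theta_{t+1})(W_{t+1})$.
By \eqref{eq:rough} and \eqref{eq:sums}, its norm is at most a constant times
\begin{align*}
\sum_{t<T}\beta m(t)\,h^2(\eta+\beta\alpha_t)\lesssim\beta Jhm\eta+h^2m\lesssim hm\eta.
\end{align*}
Both bounds are admissible in \eqref{eq:goal}, as is $\norm{\xi_T}\lesssim h^2$.
It remains to bound the first sum by $O(h^2m+h2^{-J})$.

\emph{Step 4: averaging over rounds.}
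In each round, we replace $M_t$ by its mean $M(\ell,\sigma)$.
Within the round, $A_t$ varies by $O(hm(t))$, and $\norm{[M_t]}\lesssim\beta\alpha_t/h+\beta^2$.
By \eqref{eq:sums}, the total change is at most a constant times
\begin{align*}
\sum_{t<T}\bigl(h^2\beta m(t)\alpha_t+h^3\beta^2m(t)\bigr)\lesssim h^2m(1+\beta^2J)\lesssim h^2m.
\end{align*}

\emph{Step 5: averaging over windows.}
Fix a level $\ell<J$ and a unit vector $y$.
The matrices $H_i$ are symmetric, and so $\ip{y,[p\otimes q]}=\ip{H(p)y,g(q)}$.
By \eqref{eq:orth} and the Cauchy--Schwarz inequality, $\Av|\ip{y,[p\otimes q]}|\lesssim2^{-\ell}$, and the same holds for $q\otimes p$.
For $k<\ell$ and $w\in\{p,q\}$, the matrix $S_k\circ(w\otimes w)$ is a sum of $2^{k+1}$ terms $\pm(\chi\circ w)\otimes(\chi'\circ w)$, where $\chi$ and $\chi'$ indicate blocks of level $k+1$.
Hence, \eqref{eq:orth} also gives $\Av|\ip{y,[S_k\circ(w\otimes w)]}|\lesssim2^{-\ell}$.
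The rest of $S\circ(w\otimes w)$ is supported on the pairs in a common block of level $\ell$ and contributes $O(2^{-\ell})$.
Altogether,
\begin{align}
\omega_\ell\Av\bigl|\ip{y,[M(\ell,\sigma)]}\bigr|\lesssim\omega_\ell\beta^2(m_\ell+\ell+1)2^{-\ell}\lesssim2^{-\ell}.\label{eq:level}
\end{align}

Let $d_t:=[M(\ell,\sigma)]$ if cycle $t$ lies in a round of type $(\ell,\sigma)$, and let $d_t:=0$ if it lies in a round of another level.
By Lemma~\ref{lem:schedule}(ii), the mean of $d_t$ over a window is $\bar d:=\omega_\ell\Av[M(\ell,\sigma)]$.
Consider a window $t_0\le t\le t_1$ and the partial sums $U_t:=\sum_{t'=t_0}^t(d_{t'}-\bar d)$.
Since $y$ in \eqref{eq:level} is arbitrary, $\norm{U_t}\lesssim2^{-\ell}T_\ell$.
Moreover, $U_{t_1}=0$, and the symmetry of the window gives $\sum_{t=t_0}^{t_1-1}U_t=0$.
Therefore,
\begin{align*}
\sum_{t=t_0}^{t_1}A_t(d_t-\bar d)
=\sum_{t=t_0}^{t_1-1}\bigl((A_t-A_{t+1})-(A_{t_0}-A_{t_0+1})\bigr)U_t
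=O\bigl(2^{-\ell}h^2T_\ell^3\bigr).
\end{align*}
We multiply by $h^2$ and sum over the $T/T_\ell$ windows.
Thus, replacing $d_t$ by $\bar d$ costs
\begin{align*}
O\bigl(h2^{-\ell}(hT_\ell)^2\bigr)=O\bigl(h2^{-J}2^{-(J-\ell)/2}\bigr),
\end{align*}
and the sum of these costs over $\ell$ is $O(h2^{-J})$.
After all the replacements, Lemma~\ref{lem:schedule}(iv) reduces the first sum in Step~3 to $h^2\vartheta\sum_tA_t[S_J]=O(h2^{-J})$.
This establishes \eqref{eq:goal}.

Finally, let $\gamma\ge1/2$, so that $w_t=0$.
The argument of Step~2 gives $\norm{X_t}\lesssim\eta$, and Lemma~\ref{lem:expand} gives $\norm{X_T-A^TX_0}\lesssim h+\eta^2$.
Since $h\lesssim E_\gamma(K,n)$, the lemma holds in this case as well.
\end{proof}

\begin{thm}[Upper Bound for a Predetermined Schedule]\label{thm:upper}
Let $\gamma>0$ and $K\ge2$.
There are step-ranges satisfying \eqref{eq:range} and $\delta_n\le n^{-\gamma}$, learning rates in these ranges, and a set $\mathcal N\subset\nat$ that meets $[n/2,n]$ for every $n\in\nat$, all depending only on $K$, $\gamma$, $\mu$, $L$, and $r$, such that
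\begin{align*}
\norm{x_n-x^\star}\le c_2E_\gamma(K,n)\quad(n\in\mathcal N)
\end{align*}
for every problem satisfying Assumption~\ref{assum:class}.
The constant $c_2$ depends only on $\gamma$, $\mu$, $L$, and $r$.
\end{thm}
\begin{proof}
Choose $\tau>0$ with $e^{-\mu\tau}L^2\le r_0^2/2$.
For a large integer $n_0\ge n_*$, we use the learning rate $h_0/K$, where $h_0:=\tau/(n_0-1)\le1/L$, in all steps of the first $n_0-1$ cycles.
Each such step is a nonexpansive map that moves $x^\star=0$ by at most $Lh_0/K$.
Hence, all points generated in this phase lie in the ball of radius $L(1+\tau)$, on which the gradients are bounded by $L':=L+L^2(1+\tau)$.
Intersecting $C$ with this ball does not change these points.
Thus, Lemma~\ref{lem:nb} and strong convexity give $\norm{x_{k+1}}^2\le(1-\mu h_0)\norm{x_k}^2+(h_0L')^2$ for $k<n_0$, and so
\begin{align*}
\norm{x_{n_0}}^2\le e^{-\mu\tau}L^2+h_0(L')^2/\mu.
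\end{align*}
We fix $n_0$, independently of $K$, so that this is at most $r_0^2$ and $2c_1/n_0\le r_0/2$.

From cycle $n_0$ on, we run consecutive stages, beginning with the cycles $n_0<n_1<\cdots$.
Then $n_{j+1}\le2n_j$, and hence $E_\gamma(K,n_j)\le4E_\gamma(K,n_{j+1})$.
Since $E_\gamma(K,n)\le2/n$, Lemma~\ref{lem:stage} shows inductively that $\norm{x_{n_j}}\le r_0$ and
\begin{align*}
\frac{\norm{x_{n_{j+1}}}}{E_\gamma(K,n_{j+1})}\le\frac12\cdot\frac{\norm{x_{n_j}}}{E_\gamma(K,n_j)}+4c_1.
\end{align*}
For $n\le n_0$, we have $\norm{x_n}/E_\gamma(K,n)\le L(1+\tau)n_0^2$.
This proves the estimate for $\mathcal N:=\{1,\ldots,n_0\}\cup\{n_1,n_2,\ldots\}$.

In the initial phase, and throughout if $\gamma\ge1/2$, we take singleton step-ranges.
Otherwise, in the stage beginning with cycle $n$, we take $[h(1-\beta)/K,\,h(1+\beta)/K]$, which contains the learning rates \eqref{eq:lambda}.
Every cycle $k$ of that stage satisfies $n\le k<2n$, so that $\delta_k\le2\beta\le k^{-\gamma}$.
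In all cases, $\overline{\lambda}_k$ is of order $1/(Kk)$, and \eqref{eq:range} follows.
\end{proof}

\subsection{Optimal Convergence Rates}
We now combine the two bounds.
Let $\mathcal P_K$ be the set of problems with $K$ components, together with their initial points, that satisfy Assumption~\ref{assum:class}.
Let $\mathcal L_\gamma$ be the set of arrays $(\lambda_{n,i})$ that lie in some step-ranges with $\delta_n\le n^{-\gamma}$ for all $n$.

\begin{thm}[Main Theorem]\label{thm:main}
Let $\gamma>0$, $0<\mu\le1/2$, $L\ge6$, and $0<r\le10^{-6}$.
There are $c,c'>0$, depending only on these four numbers, such that, for all $K\ge2$ and $n\in\nat$,
\begin{align*}
cE_\gamma(K,n)
\le\sup_{\mathcal P_K}\inf_{\mathcal L_\gamma}\min_{k\le n}\norm{x_k-x^\star}
\le\inf_{\mathcal L_\gamma}\sup_{\mathcal P_K}\min_{k\le n}\norm{x_k-x^\star}
\le c'E_\gamma(K,n).
\end{align*}
\end{thm}
\begin{proof}
The conditions on $\mu$, $L$, and $r$ ensure that $\mathcal P_K$ contains Problem~\ref{prob:hard} with $x_1=(0,0,0,\rho)$.
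For learning rates in $\mathcal L_\gamma$ and $k\le n$, we have $\Gamma_k\le n^{\max\{0,1-2\gamma\}}$.
Hence, Theorem~\ref{thm:lower} gives the first inequality.
The second one is the elementary max--min inequality.
The third one is Theorem~\ref{thm:upper} at a cycle in $\mathcal N\cap[n/2,n]$.
\end{proof}

Theorem~\ref{thm:main} implies that, in the worst case, complete knowledge of the problem is worth only a constant factor over a schedule written down in advance.
Theorem~\ref{thm:lower} has two further consequences.
First, the step-range used for the test problem in \cite[Subsection~5.1]{hi} has $\delta_n=10^4/(n+10^4)$, so that $\Gamma_n\le2500$.
On Problem~\ref{prob:hard}, every line search in that range therefore has an error of at least $c/n$, with $c>0$ independent of $K$.
Second, arbitrary positive learning rates satisfy $\Gamma_n\le n$.
Hence, no rate that holds uniformly in $K$ can be faster than $n^{-2}$, even if the step-ranges are abandoned, and the ranges permitted by \eqref{eq:range} come arbitrarily close to this exponent.

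\section{Conclusions}\label{sec:conclu}
We determined, up to constant factors, the optimal best-iterate error of the cyclic incremental gradient algorithm with step-ranges of relative width at most $n^{-\gamma}$, $\gamma>0$, on strongly convex problems with Lipschitz continuous Hessians and an interior minimizer.
The critical relative width is $n^{-1/2}$.
At or below it, no line search improves the classical worst-case order.
Polynomially above it, a predetermined modulation of the learning rates cancels the effect of the fixed order and eventually reaches the error $1/(Kn)$ at selected cycles.
The constants are far from optimized, and we make no claim about practical running times.
The results do not cover nonsmooth components, minimizers on the boundary, or the parallel algorithm of \cite{hi}, and we leave open whether \eqref{eq:rate} is attained for $\gamma=0$.

\end{document}
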